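# Learning to Segment Without Clean Annotations: Blind Correction of Markov Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation annotations are often biased, and averaging more of them does not remove the bias. Yao et al. (2023) modeled such annotations by $T$ random steps of expansion and shrinkage, and relied on clean validation masks to correct them. We prove that in their model no clean mask is needed. Given polynomially many (in $T$) noisy annotations of a sufficiently smooth object, a polynomial-time algorithm recovers the true boundary to within two pixels. It is told neither the noise probabilities nor the number of steps, and it never looks at the image. The result holds in every dimension $d\ge2$ and for all noise probabilities bounded away from 0 and 1. It yields a learning guarantee with one noisy annotation per image. We also show that arbitrary masks can be recovered exactly from exponentially many annotations, and that without smoothness this cost is unavoidable.

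## 1 Introduction

An annotator who habitually draws outside an object produces labels that are wrong in the same direction on every image. Near the boundary, the wrong label can be the more frequent one. Majority voting then converges to a wrong mask, and so does a network trained pixel by pixel.

Yao et al. (2023) introduced a Markov model for this situation. At each of $T$ steps, one coin decides whether the whole mask expands or shrinks, and each boundary pixel independently decides whether to move. Their Spatial Correction method measures the bias on clean validation masks and subtracts it. Their analysis of the bias treats $T=1$. They regard correction without a clean reference as nearly impossible, and the reason is easy to see: a generous annotation of a small object resembles an accurate annotation of a larger one. But clean masks are exactly what is missing when every available annotator is biased.

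We show that the noisy annotations already contain the reference. Their fine structure reveals the noise probabilities, and their response to further noise reveals the number of steps. Our contributions are as follows.

- **Blind correction at polynomial cost.** For smooth objects, $\mathrm{poly}(T)\log|I|$ annotations locate the true boundary to within two pixels, where $|I|$ is the image size (Theorem 1). An annotated boundary can be as far as $T$ pixels from the true one.
- **Learning from single annotations.** A finite class of segmenters with smooth outputs can be learned at rate $\widetilde O(1/N)$ from $N$ images, each annotated once, with no clean data (Corollary 1).
- **The role of smoothness.** Every mask is identifiable. However, the worst-case cost is $e^{\Theta(T)}$, even for objects whose radius of curvature is proportional to $T$ (Theorem 2).

## 2 Related Work

In classification, unknown label noise can be identified from irreducibility or anchor points (Scott, 2015), or from three conditionally independent informative labels (Liu et al., 2023). Tanno et al. (2019) and Zhang et al. (2020) separate annotator errors from the truth under diagonal-dominance conditions on an average confusion matrix. These results do not cover our setting, in which a whole band of pixels may be mislabeled almost every time.

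**Segmentation with biased labels.** Tadokoro et al. (2025) model spatially correlated errors in a Bayesian framework, and Parikh et al. (2026) study label bias across population groups. The work closest to ours in purpose is by Shimaya and Saiko (2026). They replace the clean masks of Spatial Correction with a pretrained foundation model and evaluate the method empirically. We know of no earlier guarantee for removing the bias of the Markov model from noisy annotations alone.

**Tools from probability and statistics.** The Markov model is a biased, discrete-time relative of the threshold voter model (Cox and Durrett, 1991). Fiocco and van Zwet (2003) estimate the rate of a contact process from a snapshot by using its convergence to equilibrium. Our proofs use no equilibrium theory. Adding simulated noise to noisy data is the idea behind SIMEX (Cook and Stefanski, 1994), although there the noise level is known. Our anti-concentration estimate is in the spirit of Erdős (1945). Comparing a smooth set with half-spaces, as we do in the last step, is standard for monotone growth (Gravner and Griffeath, 2006).

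## 3 Method

We first explain the idea of each subsection. Section 3.1 states the model and the main theorem.

Section 3.2 estimates the two noise probabilities. The coin of a step is shared by the whole image, so one large annotation contains many experiments run with the same coins. We show that counts of finitely many local patterns reveal the *last* coin, however few pixels move in a step. The patterns are checkerboards with defects. A large checkerboard cannot be created quickly, so seeing one tells us about the past.

Section 3.3 finds $T$. Suppose that a flat edge after $T$ steps looked like a shifted edge after $T'\ne T$ steps. Then $|T-T'|$ further steps would act as a translation, and by repetition the edge would never get more blurred. We prove that blur grows at least like $\sqrt t$, which rules this out.

Section 3.4 labels each pixel by fitting a simulated half-space to the average annotation. All proofs are in the Appendix.

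**Notations.** A mask is a subset of $\mathbb Z^d$, $d\ge2$. Its pixels have color $+$ and all others have color $-$. We write $|x|$ for the Euclidean norm and $B(x,r)$ for the lattice $\ell_1$ ball. Neighbors are at $\ell_1$ distance 1. The true mask $Y$ is nonempty and lies in a rectangular frame $I$, with a margin larger than $T$. Throughout,
$$\kappa\le\theta_1,\theta_2\le1-\kappa,\qquad q=1-\theta_2,$$
for a fixed $\kappa>0$. Constants depend only on $d$ and $\kappa$, and $c,C$ may change from line to line.

### 3.1 Markov Label Noise and Blind Recovery

**Definition 1 (Markov Label Noise; Yao et al., 2023).** Take independent *coins* $z_t\in\{+,-\}$ with $P(z_t=+)=\theta_1$. Independently, *mark* each pixel at each step with probability $\theta_2$. Start from $\eta_0^A=A$. At step $t$, each marked pixel that has a neighbor of color $z_t$ in $\eta^A_{t-1}$ takes the color $z_t$. All other pixels keep their color. An *annotation* of $Y$ is an independent copy of $\eta_T^Y$, where $T\ge1$.

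The original model ends with random flips at a rate $\theta_3$. We set $\theta_3=0$ except in Theorem 2(c), which shows that these flips make recovery much easier.

The process is monotone in $A$, and its law commutes with translations. The color of $x$ at time $t$ depends only on the coins and on the initial colors and marks in $B(x,t)$. We call $\mu_t^A(x)=P(x\in\eta_t^A)$ the *soft label*.

**Definition 2 (Regular Mask).** A mask is *$R$-regular* if it equals $\Omega\cap\mathbb Z^d$ for a nonempty compact set $\Omega\subset\mathbb R^d$ with the following property. At every $y\in\partial\Omega$ there is a unit vector $n$ such that the open balls of radius $R$ centered at $y-Rn$ and $y+Rn$ lie inside and outside $\Omega$, respectively.

The object need not be convex or connected.

**Theorem 1 (Blind Correction).** *There are a constant $C$ and a randomized algorithm, depending only on $d$ and $\kappa$, with the following property. Let $Y$ be $R$-regular with $R\ge(2T)^C$, and give the algorithm $N\ge(2T)^C\log|I|$ annotations of $Y$. With probability at least $1-1/(4T)$, it correctly labels every pixel at distance at least 2 from $\partial\Omega$. If $T$ exceeds a constant, then on the same event it returns $T$ exactly and $\theta_1,\theta_2$ to within $1/T$. Its running time is polynomial in $T$ and $|I|$.*

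### 3.2 Reading the Noise Probabilities from Local Patterns

A *pattern* $P$ is a coloring of a finite window that uses both colors. Let $\hat\rho(P)$ be the number of translates of $P$ in an annotation. Let $\rho_z(P)$ be its expectation given the coins $z=(z_1,\dots,z_T)$. A *run* is a maximal block of consecutive equal coins.

**Lemma 1 (The last coin is visible).** *There are an integer $K$, patterns $P_0,\dots,P_m$ and signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$, depending only on $d$ and $\kappa$, with the following property. If $z$ has at least $2K$ runs and all $\rho_z(P_i)$ are positive, then*
$$\Gamma=\prod_{i=1}^m\left(\frac{\rho_z(P_i)}{\rho_z(P_{i-1})}\right)^{\sigma_i}$$
*is at least $4$ when $z_T=+$, and at most $1/4$ when $z_T=-$.*

**Lemma 2.** *There are patterns $Q_1,Q_2,Q_3$, depending only on $d$, with the following property. If $z_T=+$, then the ratio*
$$\omega=\frac{\rho_z(Q_1)+\rho_z(Q_2)}{\rho_z(Q_1)+\rho_z(Q_2)+\rho_z(Q_3)},$$
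*whenever defined, is at most $q$. If also the $\ell$ coins before $z_T$ are all $-$, then $\omega\ge q(1-q^\ell)$.*

For each annotation, compute $\hat\Gamma$ and $\hat\omega$ by substituting $\hat\rho$ for $\rho_z$. Call the annotation *expanding* if both are defined and $\hat\Gamma>1$. Set
$$\hat\theta_1=\text{the fraction of expanding annotations},\qquad \hat\theta_2=1-\max_{\text{expanding}}\hat\omega. \tag{1}$$

In Lemmas 3, 5 and 6, $T$ exceeds a large constant and we are given an integer $M$ with $T\le M\le(3T)^4$. The algorithm will find $M$ from the data. "With high probability" means with probability $1-O(M^{-2})$. Put $\gamma=3d+8$ and $\varepsilon=M^{-4}$.

**Lemma 3.** *There are constants $b,C$ such that, if $Y$ is $R$-regular with $R\ge M^C$, the estimates (1) from $M^b$ annotations satisfy*
$$|\hat\theta_1-\theta_1|,\ |\hat\theta_2-\theta_2|\le M^{-\gamma} \tag{2}$$
*with high probability.*

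### 3.3 Counting the Steps by Adding More Noise

An event about masks is *increasing* if it is preserved when pixels are added to the mask.

**Lemma 4 (Blur grows).** *For every mask $A$, increasing event $\mathcal A$, unit lattice vector $e$ and $t\ge1$,*
$$\big|P(\eta_t^A+e\in\mathcal A)-P(\eta_t^A\in\mathcal A)\big|\le C/\sqrt t.$$
*In particular, the soft labels of neighboring pixels differ by at most $C/\sqrt t$.*

To resolve shifts much smaller than a pixel, we use a slightly tilted edge. Put $J=M^3$ and $\lambda(x)=x_1+Jx_2$. For integers $s$ and $i$ let
$$H_s=\{\lambda\le s\},\qquad f_t(s)=\mu_t^{H_s}(0),\qquad x(i)=(i\bmod J,\lfloor i/J\rfloor,0,\dots,0).$$
Then $\lambda(x(i))=i$, so $\mu_t^{H_h}(x(i))=f_t(h-i)$.

Take one annotation, and move the origin to a pixel of it that maximizes $\lambda$. Define $g_j(i)=\mu^Y_{T+j}(x(i))$. We can estimate $g_j$ without knowing $T$, by applying $j$ more steps with parameters $\hat\theta$ to $M^{10}$ fresh annotations. We estimate $f$ from $M^{10}$ simulations. *Accept* a pair of integers $(T',h')$, with $1\le T'\le M$ and $|h'|\le3JM$, if
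$$\hat f_{T'+j}(h'-i)-\varepsilon\le\hat g_j(i)\le\hat f_{T'+j}(h'+1-i)+\varepsilon\quad\text{for all }0\le j\le J,\ |i|\le5J^2. \tag{3}$$

**Lemma 5.** *Suppose that (2) holds and $Y$ is $R$-regular with $R\ge M^{14}$. With high probability some pair is accepted, and every accepted pair has $T'=T$.*

### 3.4 Label Correction

Now $T$ is known. Fix $\delta\in[1/2,T]$ and put $r=\lceil20\sqrt d\,\rceil T$. Let $\hat\mu$ be the average of $\lceil M^{10}\log|I|\rceil$ fresh annotations. Let $\mu_{n,s}$ be the soft label at time $T$ of the half-space $\{v:n\cdot v\le s\}$, and estimate it from $M^{10}$ simulations.

To label a pixel, move it to the origin. Search over $n$ in a $1/(16r)$-net of the unit sphere and $s\in\frac18\mathbb Z\cap[-4r,4r]$ for a pair such that
$$\hat\mu_{n,s-\delta}(y)-\varepsilon\le\hat\mu(y)\le\hat\mu_{n,s+\delta}(y)+\varepsilon\quad\text{for all pixels }|y|\le r. \tag{4}$$
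Label the pixel as foreground if the pair found has $s\ge0$, and as background otherwise.

**Lemma 6.** *Suppose that (2) holds and $Y$ is $R$-regular with $R>16r^2/\delta$. With high probability, every pixel at distance at least $2\delta+1$ from $\partial\Omega$ is labeled correctly.*

So only one very large object is needed. Once it has revealed the parameters, other objects annotated under the same noise need only $R\ge CT^2$ for two-pixel accuracy.

> **Algorithm 1: Blind Correction**
>
> **Input:** Noisy annotations. Each step uses fresh ones.
> **Output:** A corrected mask.
>
> 1. Record the largest $d$-th coordinate in each of eight annotations. Let $D$ be the range of these numbers.
> 2. If $D$ is below a constant $D_0$, return the mask of Theorem 2(a) below. Otherwise set $M=D^4$.
> 3. Estimate $\theta_1,\theta_2$ by (1).
> 4. Find $T$ by (3).
> 5. Label each pixel by (4), with $\delta=1/2$.

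### 3.5 Learning from One Annotation per Image

Repeated annotations are unnecessary when the image determines the true mask. Fix an upper bound $\bar T\ge T$ and take $C$ from Theorem 1. Let $\mathcal F$ be a finite class of maps from images to $(2\bar T)^C$-regular masks in $I$, with margin larger than $\bar T$. We observe i.i.d. images $X_1,\dots,X_N$ and one annotation of each $F^*(X_i)$, where $F^*\in\mathcal F$.

Let $\operatorname{err}(F)$ be the probability, over a new image $X$, that $F(X)$ mislabels some pixel at distance at least $4+\sqrt d$ from the true boundary.

**Corollary 1.** *For every $\beta\in(0,1)$, a learner that knows none of $T,\theta_1,\theta_2$ can output $\hat F\in\mathcal F$ such that, with probability at least $1-\beta$,*
$$\operatorname{err}(\hat F)=O\!\left(\frac{(2\bar T)^C\log|I|\cdot\log(|\mathcal F|N\bar T|I|/\beta)}{N}\right).$$

This learner maximizes a likelihood. We make no claim about its running time.

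## 4 Masks Without Regularity

**Theorem 2.** *Let $\beta\in(0,1)$.*

*(a) For any $Y$, take $N\ge\kappa^{-3T}\log(2|I|/\beta)$ annotations. Intersect those that reach the largest or the smallest $d$-th coordinate seen in the sample. The result equals $Y$ with probability at least $1-\beta$.*

*(b) Let $\theta_1\ge1-1/(16d+8)$, let $T$ be large, and put $R=\theta_2T/10$. There are two $R$-regular masks that disagree at a pixel at distance at least $R$ from both boundaries, and whose annotations are within $e^{-R}$ in total variation. Distinguishing them takes at least $ce^R$ annotations, even if all parameters are known.*

*(c) Suppose that, as in the last stage of the original model, each pixel on which $\eta_T^Y$ agrees with $Y$ is flipped independently with probability $\theta_3\ge\kappa$. If $T$ exceeds a constant, then any $Y$ can be recovered exactly from $N\ge32\kappa^{-2}\log(2|I|/\beta)$ annotations, with probability at least $1-\beta$.*

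Part (b) shows that the radius in Theorem 1 must grow at least linearly with $T$. Part (c) uses the fact that the final flips depend on the true label and so leak it. Theorem 1 has no such leak to exploit.

## Conclusion

Under Markov label noise, the bias of an annotator can be removed from noisy annotations alone, at polynomial cost for smooth objects. This is a result about what is possible, and we report no experiments. The exponent in Theorem 1 is large, and the method depends on rare local patterns that smoothing an annotation would destroy. We leave open the best exponent, the endpoint values of $\theta_1$ and $\theta_2$, and blind correction of smoothed or feature-dependent noise.

## A Appendix

### A.1 Preliminaries

**Isolated pixels.** A pixel is *isolated* if all its neighbors have the opposite color. A step with coin $\sigma$ creates no pixel of color $-\sigma$, and it changes only pixels that have a neighbor of color $\sigma$. This gives:

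**(I)** If a pixel of color $\sigma$ is isolated after a block of steps with coin $\sigma$, then it and its neighbors had their final colors throughout the block, including at its start.

**Geometry.** Let $y\in\partial\Omega$ have normal $n$, and let $|v-y|\le l$. The two balls of Definition 2 give
$$n\cdot(v-y)<-\frac{l^2}{2R}\ \Rightarrow\ v\in\Omega,\qquad n\cdot(v-y)>\frac{l^2}{2R}\ \Rightarrow\ v\notin\Omega. \tag{A.1}$$
An annotation lies within distance $T$ of $\Omega$. It also contains every pixel at distance less than $R-T$ from the center of an inner ball. So if $R>T+\sqrt d$, then for every unit vector $\nu$,
$$-T-2\sqrt d\ \le\ \max_{x\in\eta_T^Y}\nu\cdot x-\max_{v\in\Omega}\nu\cdot v\ \le\ T. \tag{A.2}$$

**Simulation.** After at most $2M^3$ simulated steps, the color of a pixel depends on $O(M^{3d+3})$ simulated coins and marks. Under (2), using $\hat\theta$ in place of $\theta$ therefore changes its law by $O(M^{-5})$. By Hoeffding's inequality and a union bound, with high probability every estimate in (3) and (4) is within $\varepsilon/2$ of its target. We work on this event when proving Lemmas 5 and 6.

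### A.2 Proofs

**Proof of Lemma 1.** Fix the coins. Let $\chi$ be the checkerboard in which pixels with even coordinate sum have color $-$. For a set $Z$, let $[Z]$ be the pattern on $B(0,7K)$ obtained from $\chi$ by reversing the colors on $Z$. Here $K\ge2$ will be chosen at the end. Put $a_j=2je_1$ for $0\le j\le2K$. The first and last patterns are
$$P_0=[\{0\}\cup\{a_j:K<j\le2K\}],\qquad P_m=[\{0\}].$$

*Step 1: $P_0$ is much more frequent than $P_m$.* Suppose the mask agrees with $\chi$ on $B(x,l)$ at the end of a run with coin $\sigma$. The pixels of color $-\sigma$ had that color throughout the run, and (I) applies to the pixels of color $\sigma$ in $B(x,l-1)$. So the mask agreed with $\chi$ on $B(x,l-1)$ throughout the run.

Now suppose that $P_m$ appears at the origin at time $T$, and let $K<j\le2K$. The mask agrees with $\chi$ on $B(a_j,2K+1)$. Hence it agreed with $\chi$ on $B(a_j,1)$ throughout the last $2K$ runs. During these runs, $a_j$ was therefore unmarked at every $+$ step, and its neighbors were unmarked at every $-$ step.

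These runs contain some number $k\ge K$ of $+$ steps. For each of the $K$ pixels $a_j$, replace its marks at those steps by any choice with at least one mark. Then $a_j$ turns $+$ at its first mark. Its neighbors stay $+$, because they are unmarked at $-$ steps. So $a_j$ stays $+$, and no other pixel is affected. The final pattern is $P_0$.

The new choices of marks have total probability $(1-q^k)^K$, while the old choice has probability $q^{kK}$. Summing over translates gives
$$\frac{\rho_z(P_0)}{\rho_z(P_m)}\ge(q^{-k}-1)^K\ge G:=\big((1-\kappa)^{-K}-1\big)^K. \tag{A.3}$$

*Step 2: an inequality that uses only the last coin.* A *$\sigma$-move* from a pattern $P$ to a pattern $P'$ recolors a set $S$ from $-\sigma$ to $\sigma$, where each pixel of $S$ has a neighbor that is isolated in $P$. We claim that
$$z_T=\sigma\quad\Longrightarrow\quad\rho_z(P')\ge\kappa^{|S|}\rho_z(P). \tag{A.4}$$
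Suppose $P$ appears at time $T$. By (I), each pixel of $S$ had a neighbor of color $\sigma$ at time $T-1$, so it was unmarked at step $T$. Marking all of $S$ at that step turns $P$ into $P'$ and multiplies the probability by $(\theta_2/q)^{|S|}\ge\kappa^{|S|}$. This proves (A.4).

*Step 3: moves from $P_0$ to $P_m$.* In $[Z]$, a pixel $y$ is isolated if $B(y,1)$ is contained in $Z$ or is disjoint from $Z$. Each move below adds to $Z$, or removes from $Z$, pixels of a single parity. These pixels therefore share a color. Every ball $B(y,1)$ that we use lies in the window.

First add $a_1,\dots,a_K$ to $Z$, using the isolated neighbors $a_j+e_2$. Now $Z=U:=\{a_0,\dots,a_{2K}\}$.

Next add the pixels at $\ell_1$ distance 1 from $U$, and then those at distance 2. For such a pixel $x$, use a neighbor $y=x\pm e_2$ with $|y_2|=|x_2|+1$. It is one step farther from $U$, so $B(y,1)$ misses the current $Z$.

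Put $Z_j=\bigcup_{i\le j}B(a_i,2)$ for $j\ge0$, and $Z_{-1}=\{0\}$. We have reached $Z_{2K}$. Since $a_j\in Z_{j-1}$, each pixel of $Z_j\setminus Z_{j-1}$ is at distance 1 or 2 from $a_j$. Remove those at distance 2, using neighbors at distance 1 from $a_j$. Then remove those at distance 1, using $a_j$ itself. Doing this for $j=2K,\dots,0$ ends at $P_m$.

This defines the patterns $P_i$ and the signs $\sigma_i$. The total number of recolorings is at most $2|Z_{2K}|\le C_dK$, where $C_d$ depends only on $d$.

*Step 4: conclusion.* Let $\Pi_\sigma$ be the product of $\rho_z(P_i)/\rho_z(P_{i-1})$ over the $\sigma$-moves. Then $\Gamma=\Pi_+/\Pi_-$, and $\Pi_+\Pi_-\le1/G$ by (A.3). If $z_T=\sigma$, then (A.4) gives $\Pi_\sigma\ge\kappa^{C_dK}$. Hence
$$\frac{\Pi_\sigma}{\Pi_{-\sigma}}=\frac{\Pi_\sigma^2}{\Pi_+\Pi_-}\ge\Big(\kappa^{2C_d}\big((1-\kappa)^{-K}-1\big)\Big)^K,$$
which is at least 4 for large $K$. ∎

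**Proof of Lemma 2.** Call a pixel a *guard* if it is a neighbor of $-e_1$ or of $2e_1$ and is different from $0$ and $e_1$. No guard is adjacent to another guard, to $0$ or to $e_1$.

The window consists of $0$, $e_1$, the guards, and all their neighbors. Let $W$ be the window with $0$, $e_1$ and the guards removed. Every pixel of $W$ is adjacent to a guard. Indeed, for $i\ge2$, the pixel $\pm e_i$ is adjacent to $-e_1\pm e_i$, and $e_1\pm e_i$ is adjacent to $2e_1\pm e_i$. The other cases are immediate.

In all three patterns the guards are $+$ and $W$ is $-$. The pair $(0,e_1)$ has colors $(+,-)$ in $Q_1$, $(-,+)$ in $Q_2$, and $(+,+)$ in $Q_3$. Given the coins, let $s_t$ be the expected total count of $Q_1$ and $Q_2$ at time $t$, and let $u_t$ be that of $Q_3$.

Suppose $z_T=+$ and one of the patterns appears at time $T$. At time $T-1$, $W$ was $-$, and the guards were $+$ by (I). At least one of $0,e_1$ was also $+$, since their other neighbors lie in $W$. So one of the patterns was already present. The set $W$ stays $-$ exactly when it is unmarked, and a $-$ pixel in the pair stays $-$ with probability $q$. Thus
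$$s_T=q^{|W|+1}s_{T-1},\qquad s_T+u_T=q^{|W|}(s_{T-1}+u_{T-1}),$$
and $\omega=q\,s_{T-1}/(s_{T-1}+u_{T-1})\le q$.

Suppose further that the preceding $\ell$ coins are $-$, and that $Q_3$ appears at time $T-1$. The pixels $-e_1$ and $2e_1$ are isolated in $Q_3$. By (I), the guards, $0$ and $e_1$ were unmarked during those $\ell$ steps. Give $e_1$ at least one mark during them. Then $e_1$ turns $-$, while $0$ and the guards stay $+$. Extra marks at $-$ steps only shrink the mask, so $W$ still ends as $-$. The result is $Q_1$. Therefore $s_{T-1}\ge(q^{-\ell}-1)u_{T-1}$, which gives $\omega\ge q(1-q^\ell)$. ∎

**Proof of Lemma 3.** *Step 1: every pattern can be painted.* Fix a pattern $P$, and translate its window into $\{x_2\ge2\}$. Suppose that at time $T-L$ the pixel $0$ is $+$ and $e_1$ is $-$. Call these two pixels the sources.

List the pixels of the window in nonincreasing order of $x_2$. For each one, choose a path that starts at the source of the required color, steps into the hyperplane $x_2=1$, travels within it, and then climbs in direction $e_2$ to the pixel. This path avoids the other source and all pixels listed earlier. Write down the required color once for each step of each path. This gives a word $w_P$ that depends only on $P$.

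Suppose the last $L$ coins contain $w_P$ as a subsequence. At each time of this subsequence, mark the next pixel of the current path. Leave all other marks on the sources and paths absent during the last $L$ steps. This paints $P$, whatever happens elsewhere, and it has probability at least $\kappa^{CL}$.

At time $T-L$ the mask is finite and contains all pixels in a ball of radius $R/2$. So it has at least $cR$ pairs $(x,x+e_1)$ with colors $(+,-)$. For such coins we obtain
$$\rho_z(P)\ge cR\kappa^{CL}. \tag{A.5}$$

*Step 2: the coins are typical.* Put $\ell=\lceil(\gamma+1)\kappa^{-1}\log M\rceil$, so that $q^\ell\le M^{-\gamma-1}$. A coin sequence ends with $\ell$ minuses and then a plus with probability at least $\kappa^{\ell+1}\ge M^{-C}$. Choose the integer $b$ so large that, with high probability, at least one of the $M^b$ sequences ends this way, and the fraction with $z_T=+$ is within $M^{-\gamma}$ of $\theta_1$.

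Let $k_0\ge2K$ be a constant that is at least twice the length of $w_P$ for every pattern in Lemmas 1 and 2. A sequence with at least $k_0$ runs contains all these words as subsequences. Splitting $L$ coins into $k_0$ blocks shows that they have fewer than $k_0$ runs with probability at most $2k_0(1-\kappa)^{\lfloor L/k_0\rfloor}$. We can therefore choose $L=O(\log M)$ so that, with high probability, the last $L$ coins of every sequence have at least $k_0$ runs. Since $M\le(3T)^4$ and $T$ is large, both $L$ and $\ell+1$ are at most $T$.

*Step 3: the counts concentrate.* Condition on such coins. By (A.5), all the required $\rho_z(P)$ are at least $RM^{-C}$. Occurrences of $P$ at distance more than $CM$ depend on disjoint sets of marks. Hence $\operatorname{Var}(\hat\rho(P)\mid z)\le CM^d\rho_z(P)$, and Chebyshev's inequality gives
$$P\left(\Big|\frac{\hat\rho(P)}{\rho_z(P)}-1\Big|>M^{-\gamma-1}\,\Big|\,z\right)\le\frac{CM^{d+2\gamma+2}}{\rho_z(P)}\le M^{-b-2}$$
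once $R$ is a large enough power of $M$.

With high probability, all counts in all annotations therefore have relative error at most $M^{-\gamma-1}$. By Lemma 1, the expanding annotations are exactly those with $z_T=+$. This proves the bound for $\hat\theta_1$. By Lemma 2, the largest $\hat\omega$ among them is $q+O(M^{-\gamma-1})$. This proves the bound for $\hat\theta_2$. ∎

**Proof of Lemma 4.** Let $k=\lceil1/\kappa\rceil$, so that $q^k\le1/2$. For any mask $A'$, we claim that $k$ expansions of $A'$ stochastically dominate $k$ shrinkages of $A'+e$.

Let $S=(A'+e)\setminus A'$. During the expansions, each $x\in S$ has the permanent $+$ neighbor $x-e$. So the result contains $A'$ and every pixel of $S$ that is marked at least once. During the shrinkages, each $x\in S$ has the permanent $-$ neighbor $x+e$. So the result is contained in the union of $A'$ and the pixels of $S$ that are never marked. These two random subsets of $S$ contain pixels independently, with probabilities $1-q^k\ge q^k$. The claim follows.

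Form $\lfloor t/k\rfloor$ disjoint blocks of $k$ consecutive steps. Condition on which blocks have constant coins, say $n$ of them, and on all coins outside these $n$ blocks. The signs $\sigma\in\{+,-\}^n$ of the constant blocks are i.i.d., and each sign has probability at least $\kappa^k$. Put
$$\phi(\sigma)=P(\eta_t^A\in\mathcal A\mid\sigma),\qquad\psi(\sigma)=P(\eta_t^A+e\in\mathcal A\mid\sigma).$$
If $\sigma'$ is obtained from $\sigma$ by changing one $-$ to $+$, then $\phi(\sigma')\ge\psi(\sigma)$. To see this, apply the claim to the mask at the start of that block. The later steps preserve the order and commute with translation in law.

Let $\phi_j,\psi_j$ be the averages over sign vectors with $j$ pluses. Changing a uniformly chosen minus shows that $\phi_{j+1}\ge\psi_j$. Let $b_j$ be the binomial probability of $j$ pluses, with $b_{n+1}=0$. Since $b_j$ is unimodal,
$$\sum_jb_j\psi_j-\sum_jb_j\phi_j\le\sum_{j=1}^{n+1}(b_{j-1}-b_j)_+=\max_jb_j\le\frac{C}{\sqrt{n+1}}.$$
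The number $n$ is itself binomial, with $\lfloor t/k\rfloor$ trials and success probability at least $\kappa^k$. So $\mathbb E[1/(n+1)]\le C/t$, and Jensen's inequality gives
$$P(\eta_t^A+e\in\mathcal A)-P(\eta_t^A\in\mathcal A)\le C/\sqrt t.$$
Replacing $(A,e)$ by $(A+e,-e)$ gives the opposite inequality. ∎

**Proof of Lemma 5.** *Step 1: the true number of steps is accepted.* Let $\nu=(1,J,0,\dots,0)/\sqrt{1+J^2}$. By (A.2) and the choice of origin, $\max_\Omega\nu\cdot v<2M$. The origin is also within distance $T$ of $\Omega$. So some $y\in\partial\Omega$ has $|y|\le2M$. Let $n$ be its normal. The inner ball at $y$ gives $\nu\cdot y-R\,\nu\cdot n+R\le2M$, and hence $|\nu-n|^2\le8M/R$.

Since $R\ge M^{14}$ and $M$ is large,
$$10J\,|\nu-n|+\frac{(10J)^2}{2R}<\frac1{8J}.$$
By (A.1), a point $v$ with $|v-y|\le10J$ is in $\Omega$ if $\lambda(v)\le\lambda(y)-1/4$, and is outside $\Omega$ if $\lambda(v)\ge\lambda(y)+1/4$. Put $h=\lfloor\lambda(y)-1/4\rfloor$. Then $|h|\le3JM$, and $H_h\subset Y\subset H_{h+1}$ within this ball. The ball contains every pixel that can influence the quantities $g_j(i)$ in (3). By monotonicity,
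$$f_{T+j}(h-i)\le g_j(i)\le f_{T+j}(h+1-i). \tag{A.6}$$
Thus $(T,h)$ is accepted.

*Step 2: no other number is accepted.* If $(T',h')$ is accepted, then (3) and (A.6) give
$$f_{T'+j}(h'-i)\le f_{T+j}(h+1-i)+2\varepsilon,\qquad f_{T+j}(h-i)\le f_{T'+j}(h'+1-i)+2\varepsilon.$$
We have $f_t(s)=0$ for $s<-Jt$ and $f_t(s)=1$ for $s\ge Jt$. So for $|i|>5J^2$ the four values above are all 0 or all 1, and the inequalities hold for every integer $i$.

Suppose $\Delta=|T-T'|\ge1$, and let $t=\min(T,T')$. With $u=\pm(h-h')$, the inequalities become
$$f_{t+j}(s-1)-2\varepsilon\le f_{t+j+\Delta}(s+u)\le f_{t+j}(s+1)+2\varepsilon\qquad(s\in\mathbb Z,\ 0\le j\le J).$$
Let $k=\lceil J/\Delta\rceil\le J$. Applying this for $j=0,\Delta,\dots,(k-1)\Delta$ yields
$$f_t(s-k)-2k\varepsilon\le f_{t+k\Delta}(s+ku)\le f_t(s+k)+2k\varepsilon.$$
Take $s=\pm(JM+J+1)$. Since $t\le M$ and $k\varepsilon\le1/M$, the function $f_{t+k\Delta}$ rises by at least $1-4/M$ over an interval of length at most $3JM$.

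On the other hand, this function is nondecreasing, and changing its argument by $J$ corresponds to a shift by $e_2$. Since $t+k\Delta\ge J$, Lemma 4 bounds the rise by $3M\cdot C/\sqrt J=3C/\sqrt M$. For large $M$ this is a contradiction. ∎

**Proof of Lemma 6.** Let $m$ be the signed distance from the origin to $\partial\Omega$, positive inside. If $|m|\le2r$, a nearest boundary point has the form $mn_0$, where $n_0$ is its normal. Since $8r^2/R<\delta/2$, (A.1) with $l=4r$ gives
$$\{n_0\cdot v\le m-\delta/2\}\subset\Omega\subset\{n_0\cdot v\le m+\delta/2\}\quad\text{within }|v|\le2r. \tag{A.7}$$
If $|m|>2r$, replace $m$ by $3r\operatorname{sign}(m)$. Then (A.7) holds for any $n_0$.

Rounding $(n_0,m)$ to the search grid changes $n_0\cdot v-m$ by at most $1/4\le\delta/2$ on this ball. So some pair satisfies (4).

Suppose that a pair $(n,s)$ satisfies (4) and gives the wrong label, with $|m|\ge2\delta+1$. There are two cases.

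- If $m>0>s$, then (4) and (A.7) give $\mu_{n_0,\delta+1}\le\mu_{n,\delta}+2\varepsilon$ on $|y|\le r$.
- If $m<0\le s$, they give $\mu_{n,-\delta}\le\mu_{n_0,-\delta-1}+2\varepsilon$ on $|y|\le r$.

In either case there are unit vectors $n',n''$ and a number $s'$ with $|s'|\le2T$ such that
$$\mu_{n',s'+1}(y)\le\mu_{n'',s'}(y)+2\varepsilon\qquad(|y|\le r). \tag{A.8}$$

Let $w$ be the unit vector along $n''-n'$. If $n'=n''$, let $w$ be any unit vector orthogonal to both. Then $w\cdot n'\le0\le w\cdot n''$. If $w\cdot y\ge T$, then $n''\cdot v\ge n'\cdot v$ on $B(y,T)$, so $\mu_{n'',s'}(y)\le\mu_{n',s'}(y)$.

Follow the segment from $\frac r4(w-n')$ to $\frac r4(w+n'')$, to within distance $\sqrt d$, by a nearest-neighbor path $y_0,\dots,y_k$ with $k\le CT$. Every $y_i$ satisfies $|y_i|\le r$ and $w\cdot y_i\ge T$. Also $n'\cdot y_0<-3T$ and $n''\cdot y_k>3T$, so $\mu_{n',s'}(y_0)=1$ and $\mu_{n'',s'}(y_k)=0$. Translation, monotonicity and (A.8) give
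$$\mu_{n',s'}(y_{i-1})\le\mu_{n',s'+1}(y_i)\le\mu_{n'',s'}(y_i)+2\varepsilon\le\mu_{n',s'}(y_i)+2\varepsilon.$$
Chain these for $i=1,\dots,k$, omitting the last inequality when $i=k$. The result is $1\le2k\varepsilon\le CM^{-3}$, a contradiction. ∎

**Proof of Theorem 2.** (a) Choose a highest pixel $y^+$ and a lowest pixel $y^-$ of $Y$ in direction $e_d$. An annotation reaches at most $T$ levels beyond either of them. If it reaches exactly that far, then all its coins are $+$, and so it contains $Y$.

The paths $y^++te_d$ and $y^--te_d$, $1\le t\le T$, are disjoint. So each $x\in I\setminus Y$ avoids one of them. With probability at least $\kappa^{3T}$, all coins are $+$, the $t$-th pixel of that path is marked at step $t$ for every $t$, and $x$ is never marked. The annotation then reaches an extreme level and omits $x$.

Except with probability $(|I|+1)\exp(-N\kappa^{3T})\le\beta$, both extreme levels are reached, and every $x\in I\setminus Y$ is omitted by an annotation that reaches one of them. The intersection is then $Y$.

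(b) Let $\Omega$ be the closed ball of radius $10T$ about the origin. Let $\Omega'$ be $\Omega$ with the open ball of radius $R$ about the origin removed. Let $Z_0$ be the set of removed pixels, and let $Z_t$ be the background at time $t$ of the process started from $\mathbb Z^d\setminus Z_0$. Use the same coins and marks for all three processes. By locality, the two annotations are equal whenever $Z_T=\emptyset$.

Write $p_t(x)=P(x\in Z_t)$. A pixel marked at a $+$ step stays in the background only if all its neighbors were in the background. Hence
$$p_{t+1}(x)\le q\,p_t(x)+\theta_2\theta_1\,p_t(x+e_1)+\theta_2(1-\theta_1)\sum_{y\in B(x,1)}p_t(y).$$
So $V_t=\sum_x2^{x_1}p_t(x)$ satisfies
$$V_{t+1}\le\big(q+\theta_2/2+\theta_2(1-\theta_1)(4d+2)\big)V_t\le(1-\theta_2/4)V_t.$$
By symmetry under $x_1\mapsto-x_1$, we have $\mathbb E|Z_T|\le V_T$. For large $T$ it follows that
$$P(Z_T\ne\emptyset)\le(2R+1)^d\,2^Re^{-5R/2}\le e^{-R}.$$
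The laws of $N$ annotations are then within $Ne^{-R}$ in total variation.

(c) After the flips, $x$ is foreground with probability $(1-\theta_3)\mu_T^Y(x)+\theta_3\mathbf 1\{x\notin Y\}$. By Lemma 4, for large $T$ the first term changes by less than $\kappa/4$ between neighbors. By Hoeffding's inequality, with probability at least $1-\beta$ every empirical frequency is within $\kappa/8$ of its mean. Two neighbors then have different true labels exactly when their frequencies differ by more than $\kappa/2$. The border of the frame is background, so this determines $Y$. ∎

**Proof of Theorem 1.** Take $D_0\ge6\sqrt d$ large. By (A.2), $D\le2T+2\sqrt d$. So if $D\ge D_0$, then $D\le3T$. In that case $T\ge D_0/3$ is large and $M\le(3T)^4$.

Suppose first that $T\le D_0^4$. If $D<D_0$, Theorem 2(a) applies with $\beta=1/(12T)$, provided that the constant $C$ in Theorem 1 is large enough. If $D\ge D_0$, then $M\ge T$.

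Suppose next that $T>D_0^4$. The event that a mask reaches a given height is increasing. By Lemma 4, the top height of an annotation takes any given value with probability $O(T^{-1/2})$. Conditioning on the first of the eight annotations gives
$$P(D<T^{1/4})=O(T^{-7/4})\le\frac1{12T}.$$
Outside this event, $D\ge D_0$ and $M\ge T$.

Whenever $D\ge D_0$ and $M\ge T$, Lemmas 3, 5 and 6 apply in turn to fresh annotations. Their total failure probability is $O(M^{-2})\le1/(12T)$. They require $R\ge M^{O(1)}$ and $M^{O(1)}\log|I|$ annotations, and both hold for large $C$ because $M\le(3T)^4$. The three failure probabilities sum to at most $1/(4T)$.

The algorithm counts a constant number of patterns, runs polynomially many simulations, and searches grids of polynomial size. Its running time is therefore polynomial in $T$ and $|I|$. ∎

**Proof of Corollary 1.** Put $N_0=\lceil(2\bar T)^C\log|I|\rceil$. Consider two masks from the class, with sets $\Omega$ and $\Omega'$, that disagree at a pixel $x$ at distance at least $4+\sqrt d$ from $\partial\Omega$. By moving $x$ at most $2+\sqrt d/2$ along a normal of $\partial\Omega'$, we reach a point on the same side of $\partial\Omega'$ and at distance at least $2+\sqrt d/2$ from it. The pixel nearest to this point is at distance at least 2 from both boundaries, and the masks disagree there.

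Let $P$ and $P'$ be the annotation laws of the two masks, under any two admissible parameter triples. By Theorem 1, $N_0$ samples distinguish them with error at most $1/4$. So the product laws are at total variation distance at least $1/2$. The affinity $\alpha=\sum_\eta\sqrt{P(\eta)P'(\eta)}$ therefore satisfies $\alpha^{2N_0}\le3/4$, which gives $\alpha\le1-1/(8N_0)$.

The rest is the standard analysis of maximum likelihood over a finite class. Maximize the likelihood over $F\in\mathcal F$, $T\le\bar T$, and $(\theta_1,\theta_2)$ in a grid in $[\kappa,1-\kappa]^2$ of mesh $\beta/(2N\bar T(|I|+1))$. Rounding the true parameters to the grid changes the law of the data by at most $\beta/2$ in total variation. So assume that they lie on the grid.

Apply Markov's inequality to the square root of the likelihood ratio. A fixed candidate with segmenter $F$ has likelihood at least that of the truth with probability at most
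$$\Big(1-\frac{\operatorname{err}(F)}{8N_0}\Big)^N.$$
Let $\mathcal N$ be the number of candidates. A union bound gives $\operatorname{err}(\hat F)\le8N_0\log(2\mathcal N/\beta)/N$, except with probability $\beta/2$. Since $\log\mathcal N=O(\log(|\mathcal F|N\bar T|I|/\beta))$, the corollary follows. ∎
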